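# Off Environment Evaluation Without Learning the Ratio: Minimax Rates When the Sim2Real Gap Lies in the Simulator's Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Off environment evaluation predicts the real-world return of a policy from a simulator and a small real dataset. We study the case in which the real system follows the simulator's program but draws its unobserved random inputs, independently at each step, from an unknown law within KL divergence $\kappa$ of the simulator's. We assume no function class, smoothness, or bound on the state space, and the transition ratio cannot in general be learned.

Suppose rewards are known and normalized to total at most one, and each of $T$ steps has $n$ independent real transitions that cover the policy within a factor $C$. We evaluate the policy with error $\tilde O(T^2\sqrt{C\kappa/n})$. Once $n\gtrsim T^{16}C\kappa\log n$, the minimax error is $\tilde\Theta(\sqrt{CT\kappa/n})$. If the data cover all policies, the minimax suboptimality of a learned policy is $\tilde\Theta(\min\{1,(CT^2\kappa/n)^{1/4}\})$. Here $\kappa\ge1$, and the lower bounds take $T\ge3$ and $C\ge6$. The optimal estimators set the simulator's state and seed and use unlimited simulation. For bounded seed ratios we also give a polynomial-time evaluator with a slower rate.

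## I. Introduction

Robot policies are usually trained in simulation, and their simulated returns can be a poor guide to their returns on hardware. Katdare, Liu and Driggs-Campbell [1] proposed correcting this Sim2Real gap with a small real dataset. They learn the ratio $\zeta=\mathcal P_{te}/\mathcal P_{tr}$ of real to simulated transition probabilities and use it to reweight simulated trajectories. Their bound requires a function class containing the true density ratios. It decays as $n^{-1/4}$ and grows exponentially in both the horizon and a Rényi divergence. They also suggest using such corrections to learn policies.

This leaves open how much real data a simulator of given quality requires. We study that question using a structure that transition probabilities leave out. A simulator is a program that maps a state, an action and a random seed to a next state. The seed may hold actuator noise, contact impulses, or the moves of nearby people. We suppose that the program is correct and the distribution of its seed is wrong, with KL divergence at most $\kappa$ per step. Real seeds are independent across steps and are never observed.

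Write $T$ for the horizon, $n$ for the number of independent real transitions per step, and $C$ for the coverage constant. With normalized rewards and unlimited simulation, our contributions are the following, up to logarithms in $n$.

1. A covered policy can be evaluated with error $T^2\sqrt{C\kappa/n}$, without a function class or knowledge of the logging policy. The real data needed is thus linear in the divergence and polynomial in the horizon.
2. For $n\gtrsim T^{16}C\kappa\log n$, the error improves to $\sqrt{CT\kappa/n}$.
3. If all policies are covered, we can learn a policy with suboptimality $(CT^2\kappa/n)^{1/4}$.
4. For $T\ge3$, $C\ge6$ and $\kappa\ge1$, the rates in 2 and 3 are optimal in all four parameters. So $n^{-1/4}$ is the true rate for learning in this model, while evaluation is quadratically faster.

Section II discusses earlier work and Section III fixes notation. Section IV describes the estimator, Section V states its guarantees, and Section VI gives lower bounds. Section VII concludes. The upper bounds are proved in the Appendix.

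## II. Related Work

### A. Model Mismatch

A sequel to [1] replaces the product of transition ratios by a ratio of occupancies [2]. It retains realizability assumptions and an $n^{-1/4}$ term. Our assumptions differ from those of [1], [2], and we require more control over the simulator.

Offline domain randomization fits a distribution over simulator inputs to real data [3]. Consistency is known for regular, identifiable parametric families [4]. The view of a simulator as a deterministic function of its seed goes back to PEGASUS [5].

With finitely many seeds, our model is an exogenous MDP with unobserved inputs [6], or a mixture of known base models [7], [8]. Those works study online exploration and pay polynomially for the number of components or an effective dimension. Our bounds use offline coverage and depend only on the logarithm of that number.

Value-targeted regression [8] and convex aggregation [9] readily give an $n^{-1/4}$ bound with some polynomial prefactor. The new results here are the $n^{-1/2}$ evaluation rate and the sharp dependence on $C$, $T$ and $\kappa$ for both tasks.

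### B. Off-Policy Evaluation

The usual doubly robust analysis gives an $n^{-1/2}$ rate when the product of the value error and the occupancy-ratio error is that small [10]. In our model the first error can be $n^{-1/4}$ and the second need not vanish.

For a single step, balancing weights give root-$n$ estimates without a model of the ratio [11], [12]. Sequential versions include dynamic covariate balancing for linear models [13] and Q-MMR [14], whose main bound involves the realized matching losses and weight norms. Our difficulty is that the distribution to be matched is itself unknown. We balance against a crude evaluator, on test functions small enough that its errors become second order.

The proofs also use Maurey's sampling argument [15], defensive forecasting [16], and the total variance argument of [17].

## III. Preliminaries

### A. MDPs and Seeded Simulators

States and seeds lie in standard Borel spaces, the action set is finite, and $x=(s,a)$. At step $t=1,\dots,T$, where $T\ge2$, both environments move by

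$$s_{t+1}=F_t(x_t,\xi_t),$$

with a fresh independent seed $\xi_t$. In the simulator $\xi_t\sim q_t$. In the real environment $\xi_t\sim p_t$.

We know $F_t$, $q_t$, the initial law $S_0$, and rewards $r_t(x)\in[0,R_t]$ with $\sum_tR_t\le1$. This covers terminal, averaged and normalized discounted rewards. The laws $p_t$ are unknown.

Write $\nu(f)=\int f\,d\nu$ and $P_tV(x)=\mathbb E_{\xi\sim p_t}V(F_t(x,\xi))$. For a Markov policy $\pi$, let $d_t=d_t^\pi$ be the real law of $x_t$, and let $J(\pi)=\sum_td_t(r_t)$.

For each $t$ we observe $n\ge8$ real transitions $(x,s')$ with $x\sim\mu_t$. All transitions are independent, and $\mu_t$ is unknown. Taking one transition from each of $nT$ independent logged episodes gives such data.

### B. Exponential Inequalities

Following [18], write $X\trianglelefteq_\tau Y$ if $\mathbb E\,e^{(X-Y)/\tau}\le1$. We use these elementary rules.

- The relation implies $\mathbb EX\le\mathbb EY$. It survives increasing $\tau$ and averaging over a fixed law.
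- Multiplying both sides by $a>0$ multiplies $\tau$ by $a$. Adding or chaining two relations adds their subscripts, by convexity of the exponential.
- If $\pm X\trianglelefteq_\tau Y$, then $|X|\trianglelefteq_\tau Y+\tau$.

We also use the Donsker–Varadhan inequality

$$\mathbb E_pG\le\log\mathbb E_qe^G+\mathrm{KL}(p\|q).\tag{3.1}$$

The symbols $c$ and $\lesssim$ involve only absolute constants.

## IV. Off Environment Policy Evaluation

The method never estimates $p_t$. It works with tuples $\theta=(\xi_1,\dots,\xi_k)$ of simulator seeds. A tuple drawn from $p_t^k$ would give an unbiased, low-variance approximation of any real backup $P_tV$. Inequality (3.1) lets us compete with such a tuple while integrating only over $q_t^k$.

We evaluate signed reward sequences $g=(g_t)$ with $|g_t|\le R_t$ and $\sum_tR_t\le1$, and write $J_g=\sum_td_t(g_t)$. Only two kinds are needed: the true reward $r$, and *probes*. A probe is a function $g$ with $|g|\le1$ placed at one step $t$, with $R_t=1$ and all other bounds zero. Its value is $d_t(g)$.

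### A. Estimating Backups

Fix a step and a function $V$ with values in a closed interval $I\subseteq[-1,1]$. Put $\ell=\log n$. For $z\in[-2,2]^k$, define

$$\psi(z)=\mathrm{Leb}\Big\{\lambda\in[0,\tfrac1{32}]:\ \sum_{j=1}^k(\lambda z_j-5\lambda^2z_j^2)\ge\ell\Big\}.$$

Given a forecast $y\in I$ of $V(s')$ at $x$, the tuple $\theta$ bets against it with stake

$$\beta_\theta(x,y)=\psi(z)-\psi(-z),\qquad z_j=V(F(x,\xi_j))-y.$$

Start with wealth $W_0(\theta)=1$. For $i=1,\dots,n$, let $f_i(x)$ be the smallest $y\in I$ satisfying

$$\mathbb E_{\theta\sim q^k}[W_{i-1}(\theta)\beta_\theta(x,y)]=0.\tag{4.1}$$

Then use the $i$th real transition to update

$$W_i(\theta)=W_{i-1}(\theta)\big[1+\beta_\theta(x_i,f_i(x_i))\,(V(s_i')-f_i(x_i))\big].$$

The estimate of $PV$ is $\hat f=\frac1n\sum_if_i$.

Equation (4.1) always has a root. The constraint defining $\psi$ is an equality for at most two values of $\lambda$, so $\psi$ is continuous. All stakes are nonnegative at the left end of $I$ and nonpositive at the right end.

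The *backward pass* starts from $\hat V_{T+1}=0$. At step $t$ it estimates $P_t\hat V_{t+1}$ by $\hat f_t$, using $I=[-\sum_{u>t}R_u,\sum_{u>t}R_u]$, and sets

$$\hat Q_t=g_t+\hat f_t,\qquad \hat V_t(s)=\mathbb E_{a\sim\pi_t(\cdot|s)}\hat Q_t(s,a).$$

All these functions are bounded by one. The pass returns $S_0(\hat V_1)$.

### B. Estimating Weights by Convex Risk Minimization

Suppose we already have a *pilot* estimator $\hat d_t(g)$ for probes. Run a backward pass on fresh data. With $z_j=\hat V_{t+1}(F_t(x,\xi_j))-\hat f_t(x)$, define

$$b_t^\theta(x)=\frac1k\sum_jz_j,\qquad m_t^\theta(x)=\frac1k\sum_jz_j^2.$$

For a clipping level $h$, our two families of test functions are

$$g_{1,\theta}=\mathrm{clip}_{[-h,h]}(b_t^\theta)/h,\qquad g_{2,\theta}=m_t^\theta/4.$$

Take another fresh batch $(x_{t,i},s'_{t,i})$ and write $w(g)=\frac1n\sum_iw_ig(x_{t,i})$. With $C$ the coverage constant, choose $w_t\in[0,C]^n$ to minimize the convex risk

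$$\mathcal R(w)=\sum_{j=1}^2\mathbb E_{\theta\sim q_t^k}\exp\left(\frac{|w(g_{j,\theta})-\hat d_t(g_{j,\theta})|-4\lambda\hat d_t(g_{j,\theta}^2)}{4\tau}\right).\tag{4.2}$$

The weights do not use the next states in this batch. The *corrected estimate* is

$$\hat J_g=S_0(\hat V_1)+\sum_t\frac1n\sum_iw_{t,i}\big(\hat V_{t+1}(s'_{t,i})-\hat f_t(x_{t,i})\big).\tag{4.3}$$

## V. Error Analysis

### A. Estimation Error

**Assumption 5.1 (seed mismatch).** $\mathrm{KL}(p_t\|q_t)\le\kappa$ for every $t$, where $\kappa\ge1$ is known.

**Assumption 5.2 (coverage).** $d_t^\pi\le C\mu_t$ for every $t$, where $C\ge1$ is known.

Assumption 5.1 holds with $\kappa=\max\{1,\log N\}$ whenever the real kernel is an unknown, state-independent mixture of $N$ known kernels: let the seed choose a component uniformly. In particular, it covers a transition ratio in a known class of $N$ normalized ratios, or in the convex hull of that class.

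The first lemma controls one backup.

**Lemma 5.1.** Under Assumption 5.1, fix $V$ independently of the batch. Put $b=PV-\hat f$ and $v(x)=\mathrm{Var}(V(s')\mid x)$. There is a data-dependent function $\varepsilon\ge0$ with $\mu(\varepsilon)\trianglelefteq_{1/n}2k\kappa/n$ such that, for every $x$ and every $\lambda\in(0,1/40]$,

$$|b|\le20\lambda v+\frac{32}{\lambda}\Big(\frac\ell k+\varepsilon\Big).\tag{5.1}$$

Consequently, for an absolute $c_0\ge1$,

$$b^2\le c_0\Big(\frac\ell k+\varepsilon\Big),\qquad b^2\lesssim\frac{v\ell}k+\frac{\ell^2}{k^2}+\varepsilon.\tag{5.2}$$

The second transfers the pilot's accuracy to the weights.

**Lemma 5.2.** Under Assumptions 5.1 and 5.2, fix the test families. Suppose the pilot is independent of the weighting batch and, for every fixed probe $g$,

$$|\hat d_t(g)-d_t(g)|\trianglelefteq_\tau\lambda d_t(g^2)+\delta,\tag{5.3}$$

where $0<\lambda\le1/2$, $\delta\ge0$ and $\tau\ge C/(\lambda n)$. Then for $j=1,2$,

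$$\mathbb E_{\theta\sim p_t^k}|(w_t-d_t)(g_{j,\theta})|\ \trianglelefteq_{7\tau}\ 7\lambda\,\mathbb E_{\theta\sim p_t^k}d_t(g_{j,\theta}^2)+6\delta+8\tau k\kappa.$$

### B. Evaluation and Learning Error

Put

$$\alpha=\sqrt{C\kappa\log n/n},\qquad k_0=\lceil\ell/\alpha\rceil.$$

> **Algorithm 1: Evaluation by repeated correction**
>
> 1. Let $\hat J^{(0)}$ be the backward pass with $k=k_0$.
> 2. Let $\hat J^{(1)}$ be (4.3) with pilot $\hat J^{(0)}$, $k=k_0$, $h=2$, $\lambda=1/2$ and $\tau=cC/n$.
> 3. Let $\hat J^{(2)}$ be (4.3) with pilot $\hat J^{(1)}$, $h=T^{-5/2}$, $k=\lceil8c_0\ell/h^2\rceil$, $\lambda=T^3\alpha$ and $\tau=cC/(\lambda n)$.

The algorithm uses five independent batches per step. In describing and analyzing it we let each batch have size $n$, which changes only absolute constants.

**Theorem 5.1 (evaluation).** Under Assumptions 5.1 and 5.2, there is an estimator with

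$$\mathbb E|\hat J-J(\pi)|\lesssim T^2\sqrt{\frac{C\kappa\log n}{n}}.$$

If also $n\ge cT^{16}C\kappa\log n$ for a sufficiently large absolute $c$, then

$$\mathbb E|\hat J_r^{(2)}-J(\pi)|\lesssim\sqrt{\frac{CT\kappa\log n}{n}}.$$

**Theorem 5.2 (learning).** Suppose Assumption 5.1 holds, and Assumption 5.2 holds for every Markov policy. Run the backward pass for $r$ with $k=k_0$ and $\hat V_t=\max_a\hat Q_t(\cdot,a)$. Its greedy policy $\hat\pi$ satisfies

$$\max_\pi J(\pi)-\mathbb EJ(\hat\pi)\lesssim\Big(\frac{CT^2\kappa\log n}{n}\Big)^{1/4}.$$

These procedures use nested integrals over seeds, and we do not claim that they are computationally efficient. Standard tools give an efficient evaluator at a slower rate.

**Proposition 5.1.** Suppose Assumption 5.2 holds and $dp_t/dq_t\le M$ for a known $M$. Then $O(Mn^{3/2}T^2)$ simulator calls and comparable computation suffice to evaluate $\pi$ with expected error $O\big(T\sqrt C\,(\log(Mn)/n)^{1/4}\big)$.

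## VI. Hard Environments and Lower Bounds

We now ask whether the rates can be improved, and whether a ratio estimate or the simulator's transition probabilities could have delivered them.

**Theorem 6.1.** Let $T\ge3$, $C\ge6$, $\kappa\ge1$ and $n\ge8$. The following hold in the worst case over instances, even with finite state spaces and known $\mu_t$.

(a) Under Assumptions 5.1 and 5.2, every evaluator has expected error at least $c\min\{1,\sqrt{CT\kappa/(n\log n)}\}$. The factor $\log n$ can be removed if $T\kappa\ge4\log n$.

(b) Under the assumptions of Theorem 5.2, every learner has expected suboptimality at least $c\min\{1,(CT^2\kappa/n)^{1/4}\}$.

Both constructions have absorbing states $+$ and $-$, and the only reward is $\mathbf 1\{s_T=+\}$. We use the standard fact that a test between equally likely laws $\mathbb P,\mathbb P'$ errs with probability at least $(1-\mathrm{TV}(\mathbb P,\mathbb P'))/2$ [19].

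### A. Evaluation

First suppose $T\kappa\ge4\log n$. We hide a sparse signal, in the spirit of [20]. There is one action. Set

$$N=\lfloor e^{T\kappa}\rfloor,\qquad k=\big\lceil4\sqrt{n/(CT\kappa)}\big\rceil,\qquad\mathcal Z=\{\pm1\}^{k\times N}.$$

The unknowns are $\omega\in\{\pm1\}$ and $j\in[N]^k$. Put $\bar z_j=\frac1k\sum_{i=1}^kz_{i,j_i}$.

At step 1 the start state moves to the seed $z\in\mathcal Z$. The law $q_1$ is uniform and $dp_1/dq_1=1+\omega\bar z_j$, so the divergence is at most $\log2$.

At later steps the seed leaves $z$ unchanged with probability $1-1/T$. Otherwise it names an entry of $z$, and the state is absorbed at that entry's sign. Under $q_t$ the entry is uniform. Under $p_t$ it is uniform among the $k$ entries $(i,j_i)$. The divergence is $(\log N)/T\le\kappa$.

The value is $\frac\rho2(1+\omega/k)$, where $\rho=1-(1-1/T)^{T-2}\ge1/4$.

Let $\mu_1$ give mass $2/C$ to the start state. For $t\ge2$, let $\mu_t$ spread mass $2/C$ uniformly over $\mathcal Z$. Split the remaining mass evenly between $+$ and $-$. Coverage holds.

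Consider a reference data law in which the first successor is uniform and every absorption sign $y$ is a fair coin. Informative observations have likelihood ratio $1+\omega\bar z_j$ at step 1 and $1+y\bar z_j$ later. Fix $\omega$, and suppose $j$ and $j'$ agree in $K$ coordinates. The inner products of their one-observation likelihood ratios are

$$1+\frac{2K}{Ck^2}\quad(t=1),\qquad1+\frac{2K}{CTk^2}\quad(t\ge2).$$

Their product over the dataset is at most $e^{uK}$, where $u=4n/(Ck^2)\le T\kappa/4$. For independent uniform $j,j'$, we have $K\sim\mathrm{Bin}(k,1/N)$. Since $k\le2\sqrt n$, the mixture over $j$ satisfies

$$1+\chi^2\le\exp(ke^u/N)\le\exp(4n^{-5/2})<1.04.$$

Each of the two mixtures is therefore within total variation $0.1$ of the reference. Their values differ by at least $1/(4k)$, so the expected error is $\gtrsim1/k$, as required.

If $T\kappa<4\log n$, it suffices to prove a bound of order $\min\{1,\sqrt{C/n}\}$. Let the start state, logged with probability $2/C$, move directly to an absorbing sign. The sign is fair in the simulator and has real mean $\omega\eta$, with $\eta=\frac13\min\{1,\sqrt{C/n}\}$. The two values differ by $\eta$, and the two data laws have KL divergence at most $8n\eta^2/C<1$. Pinsker's inequality proves (a). ∎

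### B. Learning

Set $\eta=\frac12\min\{1,(CT^2\kappa/n)^{1/4}\}$ and $N=\lfloor T\kappa/\eta^2\rfloor$. The nonabsorbing states are $i\in[N]$, the initial state is uniform, and the actions are $\pm1$.

With probability $1-1/T$, the seed selects a fresh uniform nonabsorbing state. Otherwise it carries a vector $z\in\{\pm1\}^N$, and $(i,a)$ is absorbed at $az_i$. The coordinates of $z$ are independent, with mean zero under $q_t$ and mean $\eta\omega_{t,i}$ under $p_t$. Here the $\omega_{t,i}$ are unknown signs. Thus $\mathrm{KL}(p_t\|q_t)\le N\eta^2/T\le\kappa$.

Let $\mu_t$ spread mass $2/C$ uniformly over nonabsorbing state-action pairs and the rest over the four absorbing pairs. Every policy is covered.

Two instances differing in one sign have data laws with KL divergence at most

$$n\cdot\frac{2}{CNT}\cdot4\eta^2\le\frac{16n\eta^4}{CT^2\kappa}\le1.$$

Under a uniform prior on the signs, Pinsker's inequality shows that any learner chooses the wrong action at each $(t,i)$ with probability at least $1/8$. For $t<T$, each such mistake costs $(1-1/T)^{t-1}\eta/(NT)\ge\eta/(eNT)$. These costs add, giving expected suboptimality $\gtrsim\eta$. This proves (b). ∎

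### C. The Ratio and the Seed Map

Consider a three-step simulator that moves to a uniform state $s\in[2N]$ and then to a fair sign. Group the states in pairs. Independently for each pair, give its members opposite random labels $\sigma_s=\pm1$. In the real environment, $s$ has density $1+\sigma_s/2$ and the final sign has mean $\omega\sigma_s/2$. Uniform logging gives $C\le2$. All transition ratios lie in $[1/2,3/2]$, and $J=1/2+\omega/8$.

*The ratio cannot be learned.* Keep only the first step, which satisfies Assumption 5.1 with $\kappa=1$. If $N\ge2n$, at least half the pairs are unobserved. Every ratio estimate then has expected $L^1$ error at least $1/4$.

*Transition probabilities are not enough.* As $N\to\infty$, with probability tending to one no pair appears twice in the data. On that event the data law, averaged over labels, does not depend on $\omega$. So no uniformly consistent evaluator can use only $\mathcal P_{tr}$ and the data. Yet each instance satisfies Assumption 5.1 with $\kappa=1$ for *some* program with these simulator probabilities: let a fair seed bit choose between $\mathcal P_{te}$ and $2\mathcal P_{tr}-\mathcal P_{te}$. Access to the program is therefore essential.

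## VII. Conclusion and Remarks

When the Sim2Real gap lies in the law of independent simulator seeds, covering data suffice without any function class. Evaluation converges at rate $n^{-1/2}$, and learning under all-policy coverage converges at rate $n^{-1/4}$, up to logarithms. In both cases the data requirement is linear in the KL divergence.

Three questions remain. We have the sharp horizon dependence for evaluation only beyond a large polynomial sample size, and do not know it below that size. We do not know whether the optimal rates are attainable efficiently. Finally, our analysis does not cover hidden parameters that persist across steps, or real transitions that no seed law can produce.

## Appendix: Proofs of the Upper Bounds

We may assume $\alpha\le1$, since otherwise the bounds in Theorems 5.1 and 5.2 are trivial. Note that $C/n\le\alpha^2$. Below, $\mathbb E_\theta$ integrates over $\theta\sim p_t^k$.

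### A. Proof of Lemma 5.1

For $|u|\le1/16$,

$$\log(1+u)\ge u-u^2,\qquad e^{-u+u^2}\le1-u+2u^2,\qquad e^{u-5u^2}\le1+u-4u^2.\tag{A.1}$$

*The total gain is small.* Write $W_i=W_{i-1}(1+u_i)$, so $|u_i|\le1/16$. By (4.1), $\mathbb E_{q^k}W_n=1$ for every dataset. Hence (3.1) and (A.1) give

$$\sum_iX_i\le k\kappa,\qquad X_i=\mathbb E_\theta[u_i-u_i^2].$$

For a given $i$ and $x$, put

$$\Delta=PV(x)-f_i(x),\qquad m=v(x)+\Delta^2,\qquad\Gamma_i(x)=\mathbb E_\theta[\beta_\theta\Delta-2\beta_\theta^2m],$$

where $\beta_\theta=\beta_\theta(x,f_i(x))$. Jensen's inequality and (A.1) give

$$\mathbb E[e^{-X_i}\mid\text{past}]\le1-\mu(\Gamma_i)\le e^{-\mu(\Gamma_i)}.$$

Thus $\mathbb E\exp\sum_i(\mu(\Gamma_i)-X_i)\le1$, and so $\sum_i\mu(\Gamma_i)\trianglelefteq_1k\kappa$. Define $\varepsilon_i=\Gamma_i+1/n$ and $\varepsilon=\frac1n\sum_i\varepsilon_i$. Since $k\kappa\ge1$, the claimed bound on $\mu(\varepsilon)$ follows.

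*An inaccurate forecast produces a gain.* At most one of $\psi(z),\psi(-z)$ is nonzero. Also, any set $A\subset[0,\infty)$ satisfies $\mathrm{Leb}(A)^2\le2\int_A\eta\,d\eta$. Let $a_\pm(\eta)$ be the probability over $\theta$ that $\eta$ belongs to the set defining $\psi(\pm z)$. Then

$$\Gamma_i(x)\ge\sum_\pm\int_0^{1/32}a_\pm(\eta)(\pm\Delta-4\eta m)\,d\eta.\tag{A.2}$$

The $z_j$ are independent, with mean $\Delta$ and second moment $m$. Wherever $\pm\Delta\le4\eta m$, the last inequality in (A.1) and Markov's inequality give $a_\pm(\eta)\le e^{-\ell}=1/n$. Since $|\Delta|\le2$ and $m\le4$, the negative parts of (A.2) total at most $1/n$. Hence $\varepsilon_i$ is at least the integral of the positive parts. In particular, $\varepsilon_i\ge0$.

Suppose $|\Delta|\ge10\lambda m$ and $k\lambda|\Delta|\ge16\ell$. By symmetry take $\Delta>0$. For $\eta\in[\lambda/2,\lambda]$, put $L=k\eta\Delta\ge8\ell$. The sum $\sum_j(\eta z_j-5\eta^2z_j^2)$ has mean at least $L/2$ and variance at most $2k\eta^2m\le L/5$. By Chebyshev's inequality it is at least $L/4\ge\ell$ with probability at least $1/2$. Also $\Delta-4\eta m\ge\Delta/2$. So (A.2) gives $\varepsilon_i\ge\lambda\Delta/8$.

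In every case, therefore,

$$\lambda|\Delta|\le10\lambda^2m+16\ell/k+8\varepsilon_i.$$

Use $m\le v+2|\Delta|$ and $\lambda\le1/40$ to absorb the term in $|\Delta|$. Averaging over $i$ proves (5.1).

For $b\ne0$, taking $\lambda=|b|/80$ and using $v\le1$ gives the first part of (5.2). This implies the second part when $\varepsilon\ge\ell/k$. When $\varepsilon<\ell/k$, optimizing (5.1) gives $|b|\lesssim\sqrt{v\ell/k}+\ell/k$. ∎

### B. The Backward Pass

Let $b_t,v_t,\varepsilon_t$ come from Lemma 5.1 applied to $\hat V_{t+1}$, and put $m_t=v_t+b_t^2$. Define

$$B=\sum_td_t(|b_t|),\qquad\Sigma=\sum_td_t(v_t),\qquad\mathcal E=\frac{T\ell}k+C\sum_t\mu_t(\varepsilon_t).$$

The function $\hat V_{t+1}$ uses only data from later steps. Multiplying the conditional exponential moments gives

$$C\sum_t\mu_t(\varepsilon_t)\trianglelefteq_{C/n}\frac{2TCk\kappa}{n}.\tag{A.3}$$

In particular, $\mathcal E\trianglelefteq_{C/n}5T\alpha$ when $k=k_0$.

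Telescoping gives

$$J_g-S_0(\hat V_1)=\sum_td_t(b_t).\tag{A.4}$$

Define $\sigma(g)=d_t(g^2)$ for a probe at step $t$, and $\sigma(r)=2$. Shifting the time index and using $\hat V_t^2\le\mathbb E_{a\sim\pi_t}\hat Q_t^2$ gives

$$\Sigma\le\sum_td_t\big(\hat Q_t^2-(P_t\hat V_{t+1})^2\big)\le\sum_td_t(\hat Q_t^2-\hat f_t^2)+2B\le\sigma(g)+2B.\tag{A.5}$$

For a probe, the last inequality holds because $\hat f_t=0$ at its step and $\hat Q_t=\hat f_t$ elsewhere. For $r$, it follows from $\hat Q_t^2-\hat f_t^2\le2r_t$.

By (5.1) and coverage, $B\le20\lambda\Sigma+32\mathcal E/\lambda$. Combining this with (A.5) and (5.2) gives, for $\lambda\le1/80$,

$$B\le40\lambda\sigma(g)+\frac{64\mathcal E}\lambda,\qquad\sum_td_t(b_t^2)\lesssim\mathcal E,\qquad\sum_td_t(m_t)\lesssim\sigma(g)+\mathcal E.\tag{A.6}$$

### C. Proof of Theorem 5.2

For any policy $\pi$, put $G=\sum_td_t^\pi(\hat V_t-\hat Q_t)\ge0$. With the maximizing backup, (A.4) becomes

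$$J(\pi)-S_0(\hat V_1)=\sum_td_t^\pi(b_t)-G.$$

Since $\hat V_t^2-\hat Q_t^2\le2(\hat V_t-\hat Q_t)$, inequality (A.5) becomes $\Sigma\le2+2G+2B$. Hence, for $\lambda\le1/80$,

$$B\le G+80\lambda+64\mathcal E/\lambda.$$

These statements hold for all policies simultaneously, on every dataset. Apply them to an optimal policy and to $\hat\pi$, for which $G=0$. This gives

$$\max_\pi J(\pi)-J(\hat\pi)\le160\lambda+128\mathcal E/\lambda.$$

Inequality (A.3) still holds, so $\mathbb E\mathcal E\le5T\alpha$. If $T\alpha\le1$, take $\lambda=\sqrt{T\alpha}/80$. Otherwise the theorem is trivial. ∎

### D. Proof of Lemma 5.2

Drop the index $t$. The weights $w_i^*=(\mathrm dd/\mathrm d\mu)(x_i)$ lie in $[0,C]$. We use

$$\mathbb Ee^U\le e^{\mathbb EU+\mathbb EU^2}\qquad(|U|\le1).\tag{A.7}$$

Taking $U=\pm\lambda w_i^*g(x_i)/C$ shows that, for every fixed probe,

$$|w^*(g)-d(g)|\trianglelefteq_\tau\lambda d(g^2)+\tau.$$

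Applying (5.3) to $g^2$ and multiplying by $4\lambda\le2$ gives

$$4\lambda|\hat d(g^2)-d(g^2)|\trianglelefteq_{2\tau}2\lambda d(g^2)+2\delta.\tag{A.8}$$

Let $L(w,g)=|w(g)-\hat d(g)|-4\lambda\hat d(g^2)$. Adding the last two relations to (5.3) yields

$$L(w^*,g)\trianglelefteq_{4\tau}3\delta+\tau.$$

The minimizer $w$ therefore satisfies

$$\mathbb E\mathcal R(w)\le\mathbb E\mathcal R(w^*)\le2e^{(3\delta+\tau)/(4\tau)}.$$

For either family, (3.1) now gives

$$\mathbb E_\theta L(w,g_{j,\theta})\le4\tau\log\mathcal R(w)+4\tau k\kappa\ \trianglelefteq_{4\tau}\ 3\delta+8\tau k\kappa.$$

Separately, (5.3) and (A.8) give

$$|\hat d(g)-d(g)|+4\lambda\hat d(g^2)\trianglelefteq_{3\tau}7\lambda d(g^2)+3\delta.$$

Average this over $g=g_{j,\theta}$, add the preceding relation, and use the triangle inequality. ∎

### E. Proof of Theorem 5.1

By (A.4), any corrected estimate satisfies

$$\hat J_g-J_g=\sum_t(w_t-d_t)(b_t)+\mathcal N,\tag{A.9}$$

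where

$$\mathcal N=\frac1n\sum_{t,i}w_{t,i}\big(\hat V_{t+1}(s'_{t,i})-P_t\hat V_{t+1}(x_{t,i})\big).$$

Given everything except these next states, the summands of $\mathcal N$ are independent and centered. Their total variance is at most $\frac Cn\sum_tw_t(v_t)$. By (A.7), for $0<\eta\le1/2$,

$$|\mathcal N|\trianglelefteq_{C/(\eta n)}\eta\sum_tw_t(v_t)+\frac C{\eta n}.\tag{A.10}$$

The unknown residuals are exact averages of functions that we can construct:

$$\mathbb E_\theta b_t^\theta=b_t,\qquad\mathbb E_\theta(b_t^\theta)^2=b_t^2+v_t/k,\qquad\mathbb E_\theta m_t^\theta=m_t.\tag{A.11}$$

Also $(m_t^\theta)^2\le4m_t^\theta$. We always apply Lemma 5.2 conditionally on the backward pass that defines these functions. That pass is independent of the pilot and of the weighting batch.

**First correction.** Take $\lambda=1/80$ in (A.6), and use (A.3) and (A.4). The pilot $\hat J^{(0)}$ then satisfies (5.3) with $\lambda=1/2$, $\delta=cT\alpha$ and $\tau=cC/n$.

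There is no clipping when $h=2$. Both $1/k_0$ and $\tau k_0\kappa$ are $O(\alpha)$. Sum Lemma 5.2 over $t$, and apply (A.11), (A.6) and (A.3). The two families give

$$\sum_t|(w_t-d_t)(b_t)|\trianglelefteq_{cTC/n}cT^2\alpha,$$

$$\sum_tw_t(m_t)\trianglelefteq_{cTC/n}c_1\big(\sigma(g)+T^2\alpha\big),$$

for an absolute $c_1\ge1$. Combine these with (A.9) and (A.10), using $v_t\le m_t$ and $\eta=\lambda/c_1$. For every $\lambda\in(0,1/2]$,

$$|\hat J_g^{(1)}-J_g|\trianglelefteq_{\tau_\lambda}\lambda\sigma(g)+cT^2\alpha+\tau_\lambda,\qquad\tau_\lambda=\frac{cC}{n}\Big(T+\frac1\lambda\Big).\tag{A.12}$$

Here $\lambda$ is a free parameter of the bound and does not affect $\hat J^{(1)}$. Taking $g=r$ and $\lambda=\frac12\sqrt{C/n}$ proves the first claim.

**Second correction.** The sample size condition gives $\alpha\le T^{-8}$. Recall that $h=T^{-5/2}$, $k=\lceil8c_0\ell/h^2\rceil$, and $\lambda=T^3\alpha\le1/T$. By (A.12), the pilot $\hat J^{(1)}$ satisfies (5.3) with $\tau=cC/(\lambda n)$ and

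$$\delta+\tau k\kappa\lesssim T^2\alpha+\frac{\alpha^2}{\lambda h^2}\lesssim T^2\alpha.$$

For the new backward pass, (A.3) gives

$$\mathbb E\Big[C\sum_t\mu_t(\varepsilon_t)\Big]\lesssim\frac{T\alpha^2}{h^2}\le h^2.\tag{A.13}$$

Hence $\mathbb E\mathcal E\lesssim1$, and (A.6) gives $\mathbb E\sum_td_t(m_t)\lesssim1$. The second part of (5.2), together with (A.11), now yields

$$\mathbb E\sum_t\mathbb E_\theta d_t\big((b_t^\theta)^2\big)\lesssim h^2+Th^4\lesssim h^2.$$

In (A.9), write $b_t=\mathbb E_\theta b_t^\theta$ and split $b_t^\theta$ into its clipped part and a remainder.

*Clipped part.* By Lemma 5.2, its total expected contribution is at most a constant times

$$\frac\lambda h\cdot h^2+hT\cdot T^2\alpha=2\sqrt T\alpha.$$

*Remainder.* If $|b_t|>h/2$, the first part of (5.2) and the choice of $k$ give $b_t^2\le2c_0\varepsilon_t$. Thus $(|b_t|-h/2)_+\lesssim\varepsilon_t/h$ everywhere. Hoeffding's inequality gives

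$$\Pr_\theta(|b_t^\theta-b_t|>h/2)\le2e^{-kh^2/8}\le2/n.$$

It follows that, pointwise in $x$,

$$\mathbb E_\theta(|b_t^\theta|-h)_+\lesssim\varepsilon_t/h+1/n.$$

The weights are at most $C$, their batch is fresh, and $d_t\le C\mu_t$. By (A.13), the total expected contribution is at most a constant times

$$\frac{T\alpha^2}{h^3}+\frac{TC}{n}\lesssim T^{17/2}\alpha^2\le\sqrt T\alpha.$$

*Noise.* Lemma 5.2 for the second family gives $\mathbb E\sum_tw_t(m_t)\lesssim1+T^3\alpha\lesssim1$. The variance bound then gives $\mathbb E|\mathcal N|\lesssim\sqrt{C/n}\le\alpha$.

Adding the three contributions proves the second claim. ∎

### F. Proof of Proposition 5.1

At each step draw $N=\lceil M\sqrt n\rceil$ seeds from $q_t$. The corrected simulator will choose among them using a probability vector $u$.

Work backward. Let $V$ be the value of $\pi$ under the steps already corrected, and put $\phi_j(x)=V(F_t(x,\xi_j))$. Consider the convex risk

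$$\mathcal L_t(u)=\mu_t\big((u\cdot\phi-P_tV)^2\big).$$

One real transition $(x,s')$ and $N+2$ independent rollouts give an unbiased gradient bounded by 2 in sup norm. Use one rollout from $s'$, one from a successor drawn according to $u$, and one from each $F_t(x,\xi_j)$. With such gradients, $n$ steps of averaged entropic mirror descent have expected excess risk $O(\sqrt{\log N/n})$ [21].

For the analysis, accept each seed with probability $M^{-1}dp_t/dq_t$. This gives $K\sim\mathrm{Bin}(N,1/M)$ independent draws from $p_t$. Uniform weights on them show that

$$\mathbb E\min_u\mathcal L_t(u)\le\mathbb E\frac2{K+1}\le\frac{2M}N.$$

So $\mathbb E\mathcal L_t(\hat u)\lesssim\sqrt{\log(Mn)/n}$. By telescoping, coverage and Cauchy–Schwarz, the corrected simulator's value differs from $J(\pi)$ by at most $\sum_t\sqrt{C\mathcal L_t(\hat u)}$. Another $n$ rollouts estimate that value with error $O(n^{-1/2})$. The total number of simulator calls is $O(nNT^2)$. ∎
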